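# CYCLIC MONOTONICITY, FITZPATRICK FUNCTIONS, AND COMPARISON WITH ROTATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke, Borwein, and Wang showed that the planar rotator by $\theta\in[0,\pi/2]$ is $n$-cyclically monotone exactly when $\theta\le\pi/n$, and they computed its Fitzpatrick functions of all orders. We ask how much of this is due to linearity and how much to the angle alone.

We prove that every set-valued operator on a real Hilbert space that turns no chord by more than $\pi/n$ is $n$-cyclically monotone. Nothing is assumed about its domain, continuity, or maximality. More generally, a cyclic inequality with arbitrary real weights on the squared edge lengths holds for an operator whenever it holds for every scaled rotator that matches one of its chords. As consequences, we obtain a sharp pairwise test for the optimality of a least-squares matching, sharp upper bounds for Fitzpatrick functions of finite order over the domain of the operator, and a characterization of the $n$-cyclically monotone holomorphic maps on a convex domain.

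**Key words.** Cyclic monotonicity, $\delta$-monotone operator, Fitzpatrick function, optimal matching, rotator, scaled relative graph.

**AMS subject classifications.** 47H05, 26D15, 52A40, 90C25.

## 1. Introduction.

Our setting is the following:
$$X\text{ is a real Hilbert space, and } n\in\{2,3,\ldots\}. \tag{1.1}$$
An *$n$-cycle* is a family $P=((x_k,u_k))_{k=1}^n$ in $X\times X$, with indices read modulo $n$. An operator $A\colon X\to2^X$ is *$n$-cyclically monotone* if every $n$-cycle in its graph $\operatorname{gra}A$ satisfies
$$\sum_{k=1}^n\langle x_{k+1}-x_k,u_k\rangle\le0. \tag{1.2}$$
For $n=2$ this is monotonicity. By Rockafellar's theorem [13], it holds for all $n$ precisely when $\operatorname{gra}A$ lies in the graph of the subdifferential of a proper convex function.

DEFINITION 1.1 (Fitzpatrick function of order $n$). [2] *For $A\colon X\to 2^X$ and $(x,u)\in X\times X$, set*
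$$F_{A,n}(x,u)=\sup\Big(\sum_{k=1}^{n-2}\langle x_{k+1}-x_k,u_k\rangle+\langle x-x_{n-1},u_{n-1}\rangle+\langle x_1,u\rangle\Big), \tag{1.3}$$
*where the supremum runs over all $(x_1,u_1),\ldots,(x_{n-1},u_{n-1})$ in $\operatorname{gra}A$.*

Identify $\mathbb R^2$ with $\mathbb C$. For $z\in\mathbb C$, let $M_z$ denote multiplication by $z$; we call $M_z$ a *scaled rotator*. Define
$$\varphi_n(re^{\mathrm i\theta})=\frac{\sin(n-1)\theta}{2r\sin n\theta}\qquad\text{if } r>0\text{ and }|\theta|<\pi/n, \tag{1.4}$$
with the limiting value $(n-1)/(2nr)$ at $\theta=0$, and set $\varphi_n=+\infty$ on the rest of $\mathbb C$. After scaling, reflecting, and completing a square, the results of Bauschke, Borwein, and Wang take the following form.

FACT 1.2. [3, Proposition 7.1 and Theorem 7.8] *Let $z\in\mathbb C\smallsetminus\{0\}$.*

(i) *$M_z$ is $n$-cyclically monotone if and only if $|\arg z|\le\pi/n$.*

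(ii) *If $|\arg z|<\pi/n$, then $F_{M_z,n}(x,u)=\langle x,u\rangle+\varphi_n(z)\|u-zx\|^2$.*

The proofs in [3] diagonalize circulant matrices and maximize quadratic functions, so they depend on linearity. The angle, however, makes sense for every operator, because on a single chord every operator acts like a scaled rotator. Write $\angle(a,b)\in[0,\pi]$ for the angle between $a$ and $b$, with $\angle(a,b)=0$ if either vector is zero.

DEFINITION 1.3 (quotients and angle). *The* quotients *of two points $(x,u)$ and $(y,v)$ of $X\times X$ with $x\ne y$ are the complex numbers*
$$z=\frac{\|u-v\|}{\|x-y\|}\exp\big(\pm\mathrm i\,\angle(x-y,u-v)\big). \tag{1.5}$$
*The set of all quotients of points of $\operatorname{gra}A$ is denoted by $\mathcal G(A)$, and $\mathcal G(P)$ is defined likewise from all pairs of members of a cycle $P$. The* angle *of $A$ is*
$$\operatorname{ang}A=\sup\big\{\angle(x-y,u-v)\mid (x,u),(y,v)\in\operatorname{gra}A\big\}. \tag{1.6}$$

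In (1.5) we have $\operatorname{Re}z=\langle x-y,u-v\rangle/\|x-y\|^2$. If $\alpha>0$ and $\beta\in\mathbb R$, then replacing each point $(x,u)$ by $(x,\alpha u+\beta x)$ replaces each quotient $z$ by $\alpha z+\beta$. The set $\mathcal G(A)$ is the finite part of the *scaled relative graph* of Ryu, Hannah, and Yin [14]. Maps with $\operatorname{ang}A\le\arccos\delta$, where $0<\delta\le1$, are called *$\delta$-monotone*; see Kovalev [11]. For the angle of a linear operator, see Gustafson [9].

*Our question is whether an arbitrary operator is at least as cyclically monotone as the worst scaled rotator found among its chords.*

The answer is yes, and it remains so for the following more general inequalities.

DEFINITION 1.4 (weighted cyclic inequality). *Let $c=(c_1,\ldots,c_n)\in\mathbb R^n$. For an $n$-cycle $P$, set*
$$D_c(P)=\sum_{k=1}^n\langle x_k-x_{k+1},u_k\rangle-\frac12\sum_{k=1}^nc_k\|x_{k+1}-x_k\|^2. \tag{1.7}$$
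*An operator $A$* admits the weights $c$ *if $D_c(P)\ge0$ for every $n$-cycle $P$ in $\operatorname{gra}A$.*

Our main result, Theorem 3.3, states that for every $A\colon X\to2^X$ and every $c\in\mathbb R^n$,
$$\big(\forall z\in\mathcal G(A)\big)\ \ M_z\text{ admits }c\qquad\Rightarrow\qquad A\text{ admits }c. \tag{1.8}$$
The choice $c=0$ gives
$$\operatorname{ang}A\le\pi/n\quad\Rightarrow\quad A\text{ is $n$-cyclically monotone}, \tag{1.9}$$
and Fact 1.2(i) shows that $\pi/n$ cannot be increased when $\dim X\ge2$.

Let us place this among earlier results. Asplund [1] characterized $n$-cyclic monotonicity of *linear* operators through the numerical range. For nonlinear operators there are characterizations by the functions $F_{A,n}$ [2] and by Hamiltonians of $n$ variables [8]; both still involve $n$ points at a time. See [5] for a survey of cyclic monotonicity. It is shown in [14, Section 3] that the scaled relative graph determines the classes defined by homogeneous two-point inequalities, and that it does not determine the class of subdifferentials. Implication (1.8) identifies exactly which of the $n$-point inequalities (1.7) are forced by a bound on the scaled relative graph. We have not found (1.8) or (1.9) in the literature for nonlinear operators and $n\ge3$. Remark 4.2 explains what the usual Fourier argument gives and why it stops short.

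The next fact is needed only for that remark and for an equality case. It follows from the scalar version by taking coordinates.

FACT 1.5 (Fan–Taussky–Todd). [7] *Let $n\ge3$, and let $e_1,\ldots,e_n\in X$ have sum zero. Then, with $e_{n+1}=e_1$,*
$$\sum_{k=1}^n\|e_{k+1}-e_k\|^2\ge4\sin^2(\pi/n)\sum_{k=1}^n\|e_k\|^2. \tag{1.10}$$
*Equality holds if and only if $e_k=\cos(2\pi k/n)p+\sin(2\pi k/n)q$ for some $p,q\in X$ and all $k$.*

The paper proceeds as follows.

- Section 2 attaches a planar region $K_c$ to each weight vector and describes how it changes when a cycle is shortened (Proposition 2.4).
- Section 3 proves the *comparison theorem* (Theorem 3.3). The idea is to split a cycle in two at a chord whose quotient has the least real part.
- Section 4 treats *cyclic monotonicity* (Theorem 4.1), optimal matchings (Corollary 4.3), and the case of equality (Theorem 4.5).
- Section 5 turns Fact 1.2(ii) into an upper bound for the *Fitzpatrick functions* of general operators (Theorem 5.2).
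- Section 6 shows that for *holomorphic maps* on convex domains our sufficient conditions are also necessary (Theorem 6.1).

## 2. Weighted cyclic inequalities in the plane.

An *angle vector* is a tuple $\gamma=(\gamma_1,\ldots,\gamma_n)$ of positive numbers with sum $\pi$. Set
$$\sigma(\gamma)=\frac{\sum_k\sin\gamma_k\cos\gamma_k}{\sum_k\sin^2\gamma_k}. \tag{2.1}$$

PROPOSITION 2.1 (merging angles). *Let $\gamma$ be an angle vector. If $n=2$, then $\sigma(\gamma)=0$. If $n\ge3$, then $\sigma(\gamma)>0$, and replacing two entries of $\gamma$ by their sum strictly decreases $\sigma$.*

*Proof.* The case $n=2$ is clear. Let $n\ge3$, let $\beta$ and $\beta'$ be the two entries, and set $\alpha=\pi-\beta-\beta'$ and $T=2\sin\beta\sin\beta'>0$. Denote the numerator and denominator of (2.1) by $N,Q$ before merging and by $N',Q'$ afterwards. The addition formulas give
$$N=N'+T\sin\alpha\quad\text{and}\quad Q=Q'+T\cos\alpha. \tag{2.2}$$
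Merging repeatedly until two entries remain, we see that $N>N'\ge0$. Moreover,
$$NQ'-N'Q=T\,(Q'\sin\alpha-N'\cos\alpha). \tag{2.3}$$
This is positive if $\alpha\ge\pi/2$. Suppose that $\alpha<\pi/2$. One entry of the merged vector is $\pi-\alpha$, and the others have sum $\alpha$. Hence $Q'\ge\sin^2\alpha$ and $N'\le\alpha-\sin\alpha\cos\alpha$, so that
$$Q'\sin\alpha-N'\cos\alpha\ge\sin\alpha-\alpha\cos\alpha>0. \tag{2.4}$$
In both cases $N/Q>N'/Q'$. ∎

Let $\operatorname{arccot}$ take its values in $]0,\pi[$. For $c\in\mathbb R^n$ and $t>0$, the function
$$s\mapsto\sum_{k=1}^n\arg(s+\mathrm it-c_k)=\sum_{k=1}^n\operatorname{arccot}\frac{s-c_k}{t} \tag{2.5}$$
decreases strictly from $n\pi$ to $0$. We write $g_c(t)$ for the unique $s$ at which it equals $\pi$, and $\gamma^c(t)$ for the angle vector formed by the $n$ summands at that point. Thus
$$c_k=g_c(t)-t\cot\gamma^c_k(t)\qquad(k=1,\ldots,n). \tag{2.6}$$

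PROPOSITION 2.2. *The function $g_c$ is smooth on $]0,+\infty[$, with $g_c'(t)=\sigma(\gamma^c(t))$, and it has a finite limit $g_c(0)$ at $0$. If $n=2$, then $g_c\equiv(c_1+c_2)/2$. If $n\ge3$, then $g_c$ is strictly increasing and unbounded on $[0,+\infty[$.*

*Proof.* The differential of $\gamma_k=\operatorname{arccot}((s-c_k)/t)$ is
$$t^{-1}\big(-\sin^2\gamma_k\,ds+\sin\gamma_k\cos\gamma_k\,dt\big).$$
The implicit function theorem gives smoothness and the formula for $g_c'$, and Proposition 2.1 gives monotonicity. Some entry of $\gamma^c(t)$ is at most $\pi/n$, so (2.6) yields $g_c(t)\ge\min_kc_k+t\cot(\pi/n)$. Hence the limit at $0$ is finite, and $g_c$ is unbounded if $n\ge3$. For $n=2$, add the two equations (2.6). ∎

DEFINITION 2.3. *For $c\in\mathbb R^n$, set $K_c=\{z\in\mathbb C\mid\operatorname{Re}z\ge g_c(|\operatorname{Im}z|)\}$.*

The set $K_c$ is closed and symmetric about the real axis, and it does not depend on the order of the entries of $c$. For $\operatorname{Im}z>0$,
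$$z\in K_c\quad\Leftrightarrow\quad\sum_{k=1}^n\arg(z-c_k)\le\pi. \tag{2.7}$$
If $\alpha>0$ and $\beta\in\mathbb R$, then replacing every $c_k$ by $\alpha c_k+\beta$ replaces $K_c$ by $\alpha K_c+\beta$.

The next result will carry the hypothesis from a cycle to its pieces.

PROPOSITION 2.4. *Let $\gamma$ be an angle vector, let $2\le m\le n-1$, and set $c_k=-\cot\gamma_k$ and*
$$c'=\big(c_1,\ldots,c_{m-1},-\cot(\gamma_m+\cdots+\gamma_n)\big)\in\mathbb R^m. \tag{2.8}$$
*Then $K_c\cap\{z\mid\operatorname{Re}z\ge0\}\subseteq K_{c'}$.*

*Proof.* By construction, $g_c(1)=g_{c'}(1)=0$. Set $h=g_c-g_{c'}$, and suppose that $h(t)=0$ for some $t>0$. Then $\gamma^c(t)$ and $\gamma^{c'}(t)$ have the same first $m-1$ entries. Both vectors have sum $\pi$, so the second arises from the first by merging its last $n-m+1\ge2$ entries. Propositions 2.1 and 2.2 give $h'(t)>0$.

Thus $h$ has a positive derivative at each of its zeros in $]0,+\infty[$. Since $h(1)=0$, it follows that $h>0$ on $]1,+\infty[$. On $[0,1]$ we have $g_{c'}\le g_{c'}(1)=0$. Altogether $g_{c'}\le\max\{0,g_c\}$, which is the assertion. ∎

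PROPOSITION 2.5. *If $M_z$ admits the weights $c$, then $z\in K_c$.*

*Proof.* After a reflection, we may assume that $z=s+\mathrm i\tau$ with $\tau\ge0$. Fix $t>0$ and write $\gamma=\gamma^c(t)$. The points $x_1=1$, $x_{k+1}=e^{2\mathrm i\gamma_k}x_k$ form a closed polygon, and
$$\|x_{k+1}-x_k\|^2=4\sin^2\gamma_k,\qquad\langle x_k-x_{k+1},zx_k\rangle=2s\sin^2\gamma_k-\tau\sin2\gamma_k.$$
For $P=((x_k,zx_k))_k$, formula (2.6) and Proposition 2.2 give
$$0\le D_c(P)=2\big(s-g_c(t)-(\tau-t)g_c'(t)\big)\sum_{k}\sin^2\gamma_k. \tag{2.9}$$
If $\tau>0$, take $t=\tau$. If $\tau=0$, note that $\liminf_{t\downarrow0}tg_c'(t)=0$, because $g_c'\ge0$ is integrable near $0$. Then (2.9) yields $s\ge g_c(0)$. ∎

## 3. The comparison theorem.

Exchanging the successors of two members splits a cycle into two shorter cycles. With suitable weights on the two new edges, the resulting change in $D_c$ can be computed exactly.

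PROPOSITION 3.1 (splitting identity). *Let $\gamma$ be an angle vector, set $c_k=-\cot\gamma_k$, and let $P$ be an $n$-cycle. Let $1\le m\le n-1$, and suppose that*
$$a=x_m-x_n\quad\text{and}\quad b=u_m-u_n\quad\text{satisfy}\quad\langle a,b\rangle=0. \tag{3.1}$$
*Let $P'$ and $P''$ consist of the members $1,\ldots,m$ and $m+1,\ldots,n$ of $P$, respectively, and set*
$$\Gamma'=\gamma_m+\cdots+\gamma_n,\qquad\Gamma''=\gamma_n+\gamma_1+\cdots+\gamma_m.$$
*If $m\ge2$, set $c'=(c_1,\ldots,c_{m-1},-\cot\Gamma')$, $\kappa'=\cot\gamma_n-\cot\Gamma'>0$, $D'=D_{c'}(P')$, and*
$$R'=\frac{\|\kappa'(x_m-x_1)-b-(\cot\gamma_n)a\|^2+\|a\|^2-\|b\|^2}{2\kappa'}. \tag{3.2}$$
*If $m\le n-2$, set $c''=(c_{m+1},\ldots,c_{n-1},-\cot\Gamma'')$, $\kappa''=\cot\gamma_m-\cot\Gamma''>0$, $D''=D_{c''}(P'')$, and*
$$R''=\frac{\|\kappa''(x_{m+1}-x_n)-b-(\cot\gamma_m)a\|^2+\|a\|^2-\|b\|^2}{2\kappa''}. \tag{3.3}$$
*Set $D'=R'=0$ if $m=1$, and $D''=R''=0$ if $m=n-1$. Then*
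$$D_c(P)=D'+D''+R'+R''. \tag{3.4}$$

*Proof.* Set $v'=x_m-x_1$ and $v''=x_{m+1}-x_n$. In $D_c(P)-D'-D''$, only the terms belonging to the edges that leave the members $m$ and $n$ survive. By (3.1), their bilinear part is
$$\langle x_1-x_{m+1},b\rangle=\langle a-v'-v'',b\rangle=-\langle v',b\rangle-\langle v'',b\rangle.$$
Since $x_1-x_n=a-v'$ and $x_{m+1}-x_m=v''-a$, we obtain
$$2\big(D_c(P)-D'-D''\big)=q(\gamma_n,\Gamma',v')+q(\gamma_m,\Gamma'',v''), \tag{3.5}$$
where
$$q(\beta,\Gamma,v)=-2\langle v,b\rangle+\cot\beta\,\|a-v\|^2-\cot\Gamma\,\|v\|^2.$$
For a piece with one member we have $\Gamma=\pi$ and $v=0$, and the last term of $q$ is omitted. In that case $q=\cot\beta\,\|a\|^2=-\cot(\Gamma-\beta)\|a\|^2$.

For a piece with at least two members we have $0<\beta<\Gamma<\pi$. Put $\kappa=\cot\beta-\cot\Gamma$. Completing the square, and using (3.1) and $\cot(\Gamma-\beta)=(1+\cot\beta\cot\Gamma)/\kappa$, we find
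$$\begin{aligned}q(\beta,\Gamma,v)&=\kappa\|v\|^2-2\langle v,b+(\cot\beta)a\rangle+\cot\beta\,\|a\|^2\\&=\frac{\|\kappa v-b-(\cot\beta)a\|^2+\|a\|^2-\|b\|^2}{\kappa}-\cot(\Gamma-\beta)\|a\|^2.\end{aligned} \tag{3.6}$$
Finally, $(\Gamma'-\gamma_n)+(\Gamma''-\gamma_m)=\pi$. The two terms $\cot(\Gamma-\beta)\|a\|^2$ in (3.5) therefore cancel, and (3.4) follows. ∎

THEOREM 3.2. *Let $c\in\mathbb R^n$, and let $P$ be an $n$-cycle with $\mathcal G(P)\subseteq K_c$. Then $D_c(P)\ge0$.*

*Proof.* We use induction on $n$. If all $x_k$ coincide, then $D_c(P)=0$, so assume that they do not. If $n=2$ and $z\in\mathcal G(P)$, then Proposition 2.2 gives
$$D_c(P)=\big(\operatorname{Re}z-\tfrac12(c_1+c_2)\big)\|x_1-x_2\|^2\ge0.$$

Let $n\ge3$, and assume the result for all shorter cycles and all weights. We shall use the identity
$$\sum_k\langle x_k-x_{k+1},x_k\rangle=\tfrac12\sum_k\|x_{k+1}-x_k\|^2. \tag{3.7}$$
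Let $s$ be the least real part of an element of the finite set $\mathcal G(P)$. Then $s\ge g_c(0)$. Replacing $u_k$ by $u_k+\varepsilon x_k$, where $\varepsilon>0$, preserves the hypothesis and increases $s$ by $\varepsilon$. Since we can let $\varepsilon\downarrow0$ afterwards, we may assume that $s>g_c(0)$. By Proposition 2.2, there is $t>0$ with $g_c(t)=s$.

Now replace $u_k$ by $(u_k-sx_k)/t$ and $c_k$ by $(c_k-s)/t$. By (3.7), this divides $D_c(P)$ by $t$. It transforms both $\mathcal G(P)$ and $K_c$ by $z\mapsto(z-s)/t$. We may thus assume that $s=0$ and $t=1$. Then $c_k=-\cot\gamma_k$ for the angle vector $\gamma=\gamma^c(1)$, and
$$\mathcal G(P)\subseteq K_c\cap\{z\mid\operatorname{Re}z\ge0\}. \tag{3.8}$$

Choose two members of $P$ with a quotient $z_0$ of real part $0$. After relabelling $P$ and $c$ cyclically, these are the members $n$ and $m$, where $1\le m\le n-1$. Then (3.1) holds. Since $g_c(|\operatorname{Im}z_0|)\le0=g_c(1)$ and $g_c$ is strictly increasing, we have $|z_0|\le1$, that is, $\|b\|\le\|a\|$. Hence $R'\ge0$ and $R''\ge0$ in Proposition 3.1.

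If $m\ge2$, then (3.8) and Proposition 2.4 give $\mathcal G(P')\subseteq K_{c'}$, so $D'\ge0$ by the induction hypothesis. If $m\le n-2$, the same argument, with the angles listed starting from $\gamma_{m+1}$, gives $D''\ge0$. All four terms in (3.4) are therefore nonnegative. ∎

THEOREM 3.3 (comparison with rotators). *Let $c\in\mathbb R^n$.*

(i) *$M_z$ admits the weights $c$ if and only if $z\in K_c$. The set $K_c$ is closed and convex.*

(ii) *Let $A\colon X\to2^X$. If $M_z$ admits the weights $c$ for every $z\in\mathcal G(A)$, then so does $A$.*

*Proof.* (i): Since $\mathcal G(M_z)=\{z,\bar z\}$, the equivalence follows from Proposition 2.5 and Theorem 3.2. For fixed $x_1,\ldots,x_n\in\mathbb C$, the quantity $D_c\big(((x_k,zx_k))_k\big)$ is a real affine function of $z$. Hence $K_c$ is an intersection of closed convex sets. (ii): Combine (i) with Theorem 3.2. ∎

REMARK 3.4.

(i) Let $\dim X\ge2$, and let $Z\subseteq\mathbb C$ be symmetric about the real axis. Theorem 3.3 shows that all operators $A$ on $X$ with $\mathcal G(A)\subseteq Z$ admit the weights $c$ if and only if $Z\subseteq K_c$.

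(ii) For $z=\mathrm i$ and $c_k=-\cot\gamma_k$, Theorem 3.3(i) says that $\sum_k\cot\gamma_k\|x_{k+1}-x_k\|^2$ is at least four times the signed area of the planar polygon $x_1\cdots x_n$. For $n=3$ this is the Neuberg–Pedoe inequality [12]; related weighted inequalities appear in [10]. We claim no novelty for this linear case. The point of Theorem 3.3(ii) is that $z$ may change from chord to chord.

## 4. Cyclic monotonicity.

We now specialize to $c=0$.

THEOREM 4.1. *Let $A\colon X\to2^X$ satisfy $\operatorname{ang}A\le\pi/n$, that is,*
$$\langle x-y,u-v\rangle\ge\cos(\pi/n)\,\|x-y\|\,\|u-v\| \tag{4.1}$$
*for all $(x,u)$ and $(y,v)$ in $\operatorname{gra}A$. Then $A$ is $n$-cyclically monotone. If $\dim X\ge2$, no smaller constant can replace $\cos(\pi/n)$.*

*Proof.* For $c=0$ we have $g_c(t)=t\cot(\pi/n)$, so $K_c$ is the closed sector of half-angle $\pi/n$ about the positive real axis. Apply Theorem 3.3. For sharpness, use a rotator by slightly more than $\pi/n$ on a two-dimensional subspace. ∎

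REMARK 4.2.

(i) Suppose that, for a single $\lambda>0$, the map $A-\lambda\operatorname{Id}$ is Lipschitz with constant $\lambda\sin(\pi/n)$. Then $\mathcal G(A)$ lies in one disk inscribed in the sector, and the conclusion follows from Fact 1.5. Indeed, let $w_k=u_k-\lambda x_k$ and let $\bar x$ be the mean of the $x_k$. Summation by parts, the Cauchy–Schwarz inequality, and (1.10) give
$$\sum_k\langle x_{k+1}-x_k,w_k\rangle=\sum_k\langle x_k-\bar x,w_{k-1}-w_k\rangle\le\frac\lambda2\sum_k\|x_{k+1}-x_k\|^2,$$
which is (1.2) by (3.7).

(ii) That argument uses only consecutive members of the cycle, and no such argument can prove Theorem 4.1. In $X=\mathbb R$, take $(x_k)=(0,1,5,4)$ and $(u_k)=(0,4,5,1)$. All consecutive pairs have angle $0$, yet the sum in (1.2) equals $7$.

(iii) Condition (4.1) is not necessary for $n\ge3$. The orthogonal projector of $\mathbb R^2$ onto a line is cyclically monotone and has angle $\pi/2$.

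COROLLARY 4.3 (optimal matchings). *Let $x_1,\ldots,x_n,u_1,\ldots,u_n\in X$ satisfy $\angle(x_j-x_k,u_j-u_k)\le\pi/n$ for all $j$ and $k$. Then, for every permutation $\tau$ of $\{1,\ldots,n\}$,*
$$\sum_{k=1}^n\|x_k-u_k\|^2\le\sum_{k=1}^n\|x_{\tau(k)}-u_k\|^2. \tag{4.2}$$

*Proof.* Inequality (4.2) is equivalent to $\sum_k\langle x_{\tau(k)}-x_k,u_k\rangle\le0$. Each nontrivial cycle of $\tau$ has some length $m\le n$, and $\pi/n\le\pi/m$. Apply Theorem 4.1 to each of them. ∎

Unlike $n$-cyclic monotonicity, the angle behaves well under composition.

EXAMPLE 4.4 (compositions of gradients). *For $j=1,\ldots,p$, let $f_j\colon X\to\mathbb R$ be of class $C^2$ and let $L_j\ge1$. Suppose that for every $x\in X$ the spectrum of $\nabla^2f_j(x)$ lies in $[\mu_j(x),L_j\mu_j(x)]$ for some $\mu_j(x)>0$. If*
$$\sum_{j=1}^p\arcsin\frac{L_j-1}{L_j+1}\le\frac\pi n, \tag{4.3}$$
*then $\nabla f_1\circ\cdots\circ\nabla f_p$ is $n$-cyclically monotone.*

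*Proof.* Let $\theta_j$ be the $j$th summand in (4.3). A positive multiple of $\nabla^2f_j(x)$ is within distance $\sin\theta_j$ of $\operatorname{Id}$, so $\angle(a,\nabla^2f_j(x)a)\le\theta_j$ for all $a$. For $a\neq0$, the set $\{b\mid\angle(a,b)\le\theta_j\}$ is a closed convex cone. Integration along segments therefore gives $\operatorname{ang}\nabla f_j\le\theta_j$. By the triangle inequality for angles, the composition has angle at most $\pi/n$, and Theorem 4.1 applies. ∎

Among cycles without repeated points, only rotators acting on regular polygons give equality.

THEOREM 4.5 (equality). *Let $n\ge3$ and $\theta=\pi/n$. Let $x_1,\ldots,x_n\in X$ be distinct, let $u_1,\ldots,u_n\in X$ be distinct, and suppose that $\angle(x_j-x_k,u_j-u_k)\le\theta$ for all $j$ and $k$. If equality holds in (1.2), then $x_1,\ldots,x_n$ are the consecutive vertices of a planar regular $n$-gon. If its plane is oriented so that the polygon runs counterclockwise, then there is $r>0$ such that $u_j-u_k=re^{\mathrm i\theta}(x_j-x_k)$ for all $j$ and $k$.*

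*Proof.* All quotients have positive real part. Scale the $u_k$ so that the least real part is $\cot\theta$, and set $w_k=u_k-(\cot\theta)x_k$. The quotients of $P=((x_k,w_k))_k$ lie in
$$Z=\big\{z\mid\operatorname{Re}z\ge\max\{0,(|\operatorname{Im}z|-1)\cot\theta\}\big\}. \tag{4.4}$$
Call a pair of distinct members $j,k$ *orthogonal* if $\langle x_j-x_k,w_j-w_k\rangle=0$. At least one pair is orthogonal, and every orthogonal pair satisfies $\|w_j-w_k\|\le\|x_j-x_k\|$ by (4.4).

By a *configuration* we mean a cycle $S$ of $l\ge2$ distinct members of $P$, together with an angle vector $\gamma$ of length $l$ whose entries are integer multiples of $\theta$. We set $c_k=-\cot\gamma_k$ and call the configuration *tight* if $D_c(S)=0$. By (3.7), $P$ with $\gamma=(\theta,\ldots,\theta)$ is tight.

*Step 1: every configuration has $D_c(S)\ge0$, and every tight one contains an orthogonal pair.* We have $g_c\le g_c(1)=0$ on $[0,1]$. For $t>1$,
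$$\frac{(t-1)\cot\theta-c_k}{t}\ge\cot\gamma_k,$$
with strict inequality if $\gamma_k>\theta$. By (2.5), $g_c(t)\le(t-1)\cot\theta$, with strict inequality if $l<n$. Hence $Z\subseteq K_c$, and Theorem 3.2 gives $D_c(S)\ge0$.

If $S$ has no orthogonal pair, then $l<n$, and each $z\in\mathcal G(S)$ satisfies $\operatorname{Re}z>g_c(|\operatorname{Im}z|)$. Theorem 3.2 then still applies after each $w_k$ is replaced by $w_k-\varepsilon x_k$, for small $\varepsilon>0$. By (3.7), $D_c(S)>0$.

Consequently, when a tight configuration is split at an orthogonal pair, all four terms in (3.4) are nonnegative and hence vanish. In particular, the pieces with at least two members are tight configurations.

*Step 2: in a tight configuration, all consecutive pairs are orthogonal.* We use induction on $l$; the case $l=2$ is Step 1. Let $l\ge3$, and split at an orthogonal pair. Some piece has at least two members. Its first two members are consecutive in $S$, and they are orthogonal by the induction hypothesis.

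Now take any orthogonal consecutive pair of $S$, relabel it as $(l,1)$, and split there. The piece $(2,\ldots,l)$ is tight, so the preceding pair $(l-1,l)$ is orthogonal. Repeating this around the cycle proves the claim.

*Step 3: conclusion.* Set $e_k=x_{k+1}-x_k$ and $b_k=w_{k+1}-w_k$. By Step 2, we may split $P$ at the pair $(k,k+1)$. Here $m=1$ and $\kappa''=\cot\theta-\cot2\theta=1/\sin2\theta$. The equation $R''=0$ gives $\|b_k\|=\|e_k\|$ and
$$e_k+e_{k+1}=\sin2\theta\,\big(b_k+(\cot\theta)e_k\big)=\sin2\theta\,(u_{k+1}-u_k). \tag{4.5}$$
Thus $e_{k+1}=(\cos2\theta)e_k+(\sin2\theta)b_k$. All $e_k$ therefore have the same length, and consecutive ones form the angle $2\theta$.

Since $\sum_ke_k=0$, equality holds in (1.10). By Fact 1.5, the $e_k$ lie in a plane and satisfy $e_{k+1}+e_{k-1}=2(\cos2\theta)e_k$. Orient this plane so that $e_2=e^{2\mathrm i\theta}e_1$. The recurrence gives $e_{k+1}=e^{2\mathrm i\theta}e_k$ for all $k$, and (4.5) becomes $u_{k+1}-u_k=e^{\mathrm i\theta}e_k/\sin\theta$. ∎

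## 5. Fitzpatrick functions of order $n$.

A quadratic bound on $F_{A,n}$ amounts to a cyclic inequality with one nonzero weight.

PROPOSITION 5.1. *Let $\beta>0$, and set $c=(0,\ldots,0,1/(2\beta))\in\mathbb R^n$. Then $K_c=\{z\mid\varphi_n(z)\le\beta\}$. Moreover, $A\colon X\to2^X$ admits the weights $c$ if and only if*
$$\big(\forall(x,v)\in\operatorname{gra}A\big)(\forall u\in X)\qquad F_{A,n}(x,u)\le\langle x,u\rangle+\beta\|u-v\|^2. \tag{5.1}$$

*Proof.* Write $\lambda=1/(2\beta)$, and let $z=re^{\mathrm i\theta}$ with $r>0$ and $0<\theta<\pi$. By (2.7), $z\in K_c$ if and only if $\arg(z-\lambda)\le\pi-(n-1)\theta$. Since $\arg(z-\lambda)>\theta$, this forces $\theta<\pi/n$. For such $\theta$, taking cotangents turns the condition into
$$\lambda\le r\cos\theta+r\sin\theta\cot(n-1)\theta=\frac{r\sin n\theta}{\sin(n-1)\theta},$$
which is $\varphi_n(z)\le\beta$. The lower half-plane follows by symmetry.

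For real $z$, Theorem 3.3(i) and (3.7) show that $z\in K_c$ if and only if $z\sum_k\|e_k\|^2\ge\lambda\|e_n\|^2$ whenever $\sum_ke_k=0$. For fixed $e_n$, the least value of $\sum_k\|e_k\|^2$ is $n\|e_n\|^2/(n-1)$. The condition is thus $z\ge\lambda(n-1)/n$, which is again $\varphi_n(z)\le\beta$.

For the last assertion, put $(x_n,u_n)=(x,v)$ in (1.3). Then (5.1) says that
$$\sum_{k=1}^n\langle x_{k+1}-x_k,u_k\rangle+\langle x_1-x_n,u-u_n\rangle-\beta\|u-u_n\|^2\le0$$
for every $n$-cycle $P$ in $\operatorname{gra}A$ and every $u\in X$. The maximum of the left side over $u$ is $-D_c(P)$. ∎

THEOREM 5.2. *Let $A\colon X\to2^X$ have at least two points in its domain, and suppose that*
$$\beta=\sup_{z\in\mathcal G(A)}\varphi_n(z)<+\infty. \tag{5.2}$$
*Then, for every $x\in\operatorname{dom}A$ and every $u\in X$,*
$$\langle x,u\rangle\le F_{A,n}(x,u)\le\langle x,u\rangle+\beta\operatorname{dist}^2(u,Ax). \tag{5.3}$$
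*The upper bound is an identity when $A=M_z$ with $z\neq0$ and $|\arg z|<\pi/n$.*

*Proof.* For the lower bound, take all points in (1.3) equal to one point $(x,v)\in\operatorname{gra}A$. The upper bound follows from Proposition 5.1 and Theorem 3.3, by taking the infimum over $v\in Ax$. The last statement is Fact 1.2(ii). ∎

COROLLARY 5.3. *Let $0<\theta<\pi/n$ and $\mu>0$. Suppose that $\operatorname{ang}A\le\theta$ and that $A-\mu\operatorname{Id}$ is monotone. Then (5.1) holds with*
$$\beta=\frac{\cos\theta\,\sin(n-1)\theta}{2\mu\sin n\theta}. \tag{5.4}$$
*This constant is attained by $M_z$ with $z=\mu e^{\mathrm i\theta}/\cos\theta$.*

*Proof.* Each $z\in\mathcal G(A)$ lies on the segment joining the points $re^{\pm\mathrm i\theta}$, where $r=\operatorname{Re}z/\cos\theta\ge\mu/\cos\theta$. Both endpoints belong to the set $\{\varphi_n\le\beta\}$, which is convex by Proposition 5.1 and Theorem 3.3(i). Hence this set contains $\mathcal G(A)$, and Theorem 3.3 and Proposition 5.1 give (5.1). Attainment follows from Fact 1.2(ii). ∎

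## 6. Holomorphic maps.

In this section $X=\mathbb C$. The holomorphic maps are those whose derivative is a scaled rotator at every point. We regard a map on $\Omega\subseteq\mathbb C$ as an operator with empty values outside $\Omega$.

THEOREM 6.1. *Let $f$ be holomorphic on a nonempty open convex set $\Omega\subseteq\mathbb C$.*

(i) *For $c\in\mathbb R^n$, the map $f$ admits the weights $c$ if and only if $f'(\Omega)\subseteq K_c$.*

(ii) *The map $f$ is $n$-cyclically monotone if and only if $|\arg f'|\le\pi/n$ wherever $f'\ne0$.*

(iii) *For $\beta>0$, the bound $F_{f,n}(x,u)\le\langle x,u\rangle+\beta|u-f(x)|^2$ holds on $\Omega\times\mathbb C$ if and only if $\varphi_n\circ f'\le\beta$ on $\Omega$.*

*Proof.* (i): The quotients of $f$ are the numbers
$$\frac{f(x)-f(y)}{x-y}=\int_0^1f'\big(y+t(x-y)\big)\,dt \tag{6.1}$$
and their conjugates. If $f'(\Omega)\subseteq K_c$, they all lie in the closed convex set $K_c$, and Theorem 3.3 applies.

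Conversely, suppose that $f$ admits $c$. Fix $w\in\Omega$ and $x_1,\ldots,x_n\in\mathbb C$, and let $P_\varepsilon=((w+\varepsilon x_k,f(w+\varepsilon x_k)))_k$ for small $\varepsilon>0$. Subtracting $f(w)$ from all second components does not change $D_c$. Hence
$$0\le\lim_{\varepsilon\downarrow0}\varepsilon^{-2}D_c(P_\varepsilon)=D_c\big(((x_k,f'(w)x_k))_k\big).$$
Thus $M_{f'(w)}$ admits $c$, and $f'(w)\in K_c$ by Proposition 2.5.

(ii): Take $c=0$ in (i). (iii): Combine (i) with Proposition 5.1. ∎

REMARK 6.2. The averaging step (6.1) is the one used to prove the Noshiro–Warschawski theorem [6, Chapter 2], and it settles the case $n=2$ by itself. For $n\ge3$, Theorem 3.3 supplies the passage from pairs to cycles.

EXAMPLE 6.3. *Let $0<\alpha\le2$ and $h>0$.*

(i) *The principal power $x\mapsto x^\alpha$ on $\{x\mid\operatorname{Re}x>0\}$ is $n$-cyclically monotone if and only if $|\alpha-1|\le2/n$.*

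(ii) *The exponential function on $\{x\mid|\operatorname{Im}x|<h\}$ is $n$-cyclically monotone if and only if $h\le\pi/n$.*

*Proof.* The derivatives have the arguments $(\alpha-1)\arg x$ and $\operatorname{Im}x$, respectively. Apply Theorem 6.1(ii). ∎

Except for the identity, these maps are neither Lipschitz nor strongly monotone, so Remark 4.2(i) does not cover them.

## REFERENCES

[1] E. Asplund, "A monotone convergence theorem for sequences of nonlinear mappings," *Nonlinear Functional Analysis*, Proceedings of Symposia in Pure Mathematics, vol. 18, Part 1, American Mathematical Society, pp. 1–9, 1970.

[2] S. Bartz, H. H. Bauschke, J. M. Borwein, S. Reich, and X. Wang, "Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative," *Nonlinear Analysis*, vol. 66, pp. 1198–1223, 2007.

[3] H. H. Bauschke, J. M. Borwein, and X. Wang, "Fitzpatrick functions and continuous linear monotone operators," *SIAM Journal on Optimization*, vol. 18, pp. 789–809, 2007.

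[4] R. I. Boţ and E. R. Csetnek, "On extension results for $n$-cyclically monotone operators in reflexive Banach spaces," arXiv:0912.0609, 2009.

[5] L. De Pascale, A. Kausamo, and K. Wyczesany, "60 years of cyclic monotonicity: a survey," arXiv:2308.07682, 2023.

[6] P. L. Duren, *Univalent Functions*, Springer-Verlag, 1983.

[7] K. Fan, O. Taussky, and J. Todd, "Discrete analogs of inequalities of Wirtinger," *Monatshefte für Mathematik*, vol. 59, pp. 73–90, 1955.

[8] A. Galichon and N. Ghoussoub, "Variational representations for $N$-cyclically monotone vector fields," *Pacific Journal of Mathematics*, vol. 269, pp. 323–340, 2014.

[9] K. Gustafson, "The angle of an operator and positive operator products," *Bulletin of the American Mathematical Society*, vol. 74, pp. 488–492, 1968.

[10] I. Izmestiev, "A general discrete Wirtinger inequality and spectra of discrete Laplacians," arXiv:1502.03186, 2015.

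[11] L. V. Kovalev, "Quasiconformal geometry of monotone mappings," *Journal of the London Mathematical Society*, vol. 75, pp. 391–408, 2007.

[12] D. Pedoe, "An inequality for two triangles," *Proceedings of the Cambridge Philosophical Society*, vol. 38, pp. 397–398, 1942.

[13] R. T. Rockafellar, "Characterization of the subdifferentials of convex functions," *Pacific Journal of Mathematics*, vol. 17, pp. 497–510, 1966.

[14] E. K. Ryu, R. Hannah, and W. Yin, "Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry," *Mathematical Programming*, vol. 194, pp. 569–619, 2022; arXiv:1902.09788.
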